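\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\e}{\epsilon}
\newcommand{\ox}{\overline{x}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}

\title{An inertial proximal-gradient algorithm with two Tikhonov terms:\\ a short proof of strong convergence to the minimum norm solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} L\'aszl\'o proved that a FISTA type algorithm with two Tikhonov terms converges strongly to the minimum norm minimizer $x^*$ of a composite convex function, with fast rates for the values, the discrete velocity and the subgradients. We give a short, self-contained proof of his theorem. One application of the proximal-gradient inequality yields a linear recursion for a non-negative energy. The recursion shows that this energy, divided by the Tikhonov parameter $\e_k$, has upper limit at most $\frac12\|x^*\|^2$, and all the conclusions follow from this bound. Two of the four original assumptions on the parameters are not needed, and the rate of the values improves from $\mathcal{O}(\e_k)$ to $o(\e_k)$.

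\section{Introduction}

In a real Hilbert space $\Hs$ we study the problem
\begin{equation}\label{P}\tag{P}
\inf_{x\in\Hs} f(x)+g(x).
\end{equation}
The function $f:\Hs\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, while $g:\Hs\to\R$ is convex and has an $L$-Lipschitz gradient. Problem \eqref{P} is supposed to have solutions, and $x^*$ stands for the solution of least norm.

Throughout the paper $0<s<\frac1L$, the sequence $(\e_k)_{k\ge1}$ is positive, non-increasing and tends to $0$, and $(t_k)_{k\ge0}$ satisfies
\begin{equation}\label{T}\tag{T}
t_0=1,\qquad t_{k-1}<t_k<\frac{1+\sqrt{1+4t_{k-1}^2}}{2}\quad(k\ge1).
\end{equation}
The algorithm introduced by L\'aszl\'o in \cite{L} starts from arbitrary $x_0,x_1\in\Hs$ and computes, for $k\ge1$,
\begin{equation}\label{alg}\tag{TIREPROG}
\left\{\begin{array}{l}
y_k=x_k+\frac{(t_k-1)(t_{k-1}-1)}{t_{k-1}^2}(x_k-x_{k-1})-\frac{t_{k-1}^2-t_k^2+t_k}{t_{k-1}^2t_k}\,x_k,\\[1ex]
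x_{k+1}=\prox_{sf}\big(y_k-s\nabla g(y_k)-s\e_ky_k\big),
\end{array}\right.
\end{equation}
where $\prox_{sf}=(I+s\partial f)^{-1}$. His main result \cite[Theorem 4]{L} gives conditions under which $x_k\to x^*$ strongly, together with convergence rates. Our purpose is to prove it more simply.

\subsection{Motivation and earlier works}

Nesterov's method \cite{N} and its composite version FISTA \cite{BT} reduce the objective gap at the rate $\mathcal{O}(k^{-2})$, but do not single out a minimizer. For inertial schemes with a vanishing Tikhonov term, convergence to $x^*$ was obtained in the ergodic sense in \cite{ACCR} and along a subsequence in \cite{AL}. Karapetyants and L\'aszl\'o \cite{KL} obtained convergence of the whole sequence for a smooth objective by using two Tikhonov terms, and \cite{L} does the same for \eqref{P}.

The proof in \cite{L} is the only one of that theorem known to us. It follows the minimizers $\ox_k$ of the regularized objectives
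\[
F_k=f+g+\frac{\e_k}{2}\|\cdot\|^2,\qquad \ox_k=\argmin F_k.
\]
Its energy contains the gap $F_k(x_k)-F_k(\ox_k)$, so the passage from $\ox_k$ to $\ox_{k+1}$ has to be estimated. Three preparatory lemmas lead to a recursion, which is summed with product weights, and two of the resulting sums are treated with the Stolz--Ces\`aro theorem.

Later papers deal with other algorithms, which have a single Tikhonov term. Adly, Ho and Nguyen \cite{AHN} and Shehu \cite{S} also follow the points $\ox_k$. The work closest to ours in method is that of Li, He and Xiao \cite{LHX}. They avoid these points by using an energy that is centred at $x^*$ and contains the Tikhonov term, and they obtain little-$o$ rates for parameters of power type. In its continuous-time form their argument has two rounds. After a choice of auxiliary constants, a first estimate shows that the energy is bounded. This yields $\liminf_{t\to+\infty}\langle x^*,x(t)-x^*\rangle\ge0$, which is fed into a second estimate. The results of \cite{LHX,S} include the critical choice $\e_k=c/k^2$, for which we make no claim of strong convergence.

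Comparison with a fixed solution is an older idea; see \cite{CPS} for first order flows and \cite{MST,ST} for FISTA in bilevel optimization. We use it as well. Our observation is that for \eqref{alg} the standard FISTA computation \cite{BT,CD} already gives an energy bound with the exact constant $\frac12\|x^*\|^2$. The classical compactness argument of Tikhonov regularization \cite{A} then applies directly to the iterates. Thus the proof needs no estimate on the motion of $\ox_k$, no tuning of the energy and no second round.

\subsection{Condition \eqref{T} and a model result}

As in \cite{L}, put $\alpha_k=(t_{k-1}^2-t_k^2+t_k)/t_{k-1}^2$ for $k\ge1$. Then
\begin{equation}\label{alpha}
1-\alpha_k=\frac{t_k^2}{t_{k-1}^2}\Big(1-\frac1{t_k}\Big)\qquad\text{and}\qquad 0<\alpha_k<\frac1{t_k}<1.
\end{equation}
Indeed, the upper bound in \eqref{T} gives $t_k^2-t_k<t_{k-1}^2$, that is, $\alpha_k>0$. The lower bound gives $t_k>1$ and $1-\alpha_k>1-1/t_k$. In this notation the first line of \eqref{alg} is
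\begin{equation}\label{y}
y_k=x_k+(1-\alpha_k)\frac{t_{k-1}-1}{t_k}(x_k-x_{k-1})-\frac{\alpha_k}{t_k}x_k.
\end{equation}

For parameters of power type our results take the following form.

\begin{theorem}\label{model}
Let $t_k=(ak+1)^q$ and $\e_k=ck^{-p}$, where $\frac12\le q\le1$, $0<a\le\frac1{2q}$ and $c,p>0$. Then \eqref{T} holds, and the iterates of \eqref{alg} have the following properties.
\begin{enumerate}
\item[(i)] If $p<2q$, then $x_k\to x^*$ and $y_k\to x^*$ strongly, and $(f+g)(x_k)-\min(f+g)=o(k^{-p})$. Moreover, $\|x_k-x_{k-1}\|$, $\|x_k-y_k\|$ and $\|u_k\|$ are $o(k^{-p/2})$, for suitable $u_k\in\partial f(x_k)+\nabla g(x_k)$.
\item[(ii)] If $p\ge2q$, with $p>2$ when $(a,q)=(\frac12,1)$, then $(f+g)(x_k)-\min(f+g)=\mathcal{O}(k^{-2q})$.
\end{enumerate}
\end{theorem}

This contains \cite[Theorem 1]{L}, whose part (i) requires $q<1$ and gives $\mathcal{O}(k^{-p})$ for the values.

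\subsection{Outline of the paper}

Section \ref{main} begins with the proof of the main result, Theorem \ref{strong}, and continues with two by-products. Section \ref{part} derives Theorem \ref{model}, and Section \ref{concl} concludes. The two classical lemmas that we use are proved in the appendices.

\section{Strong convergence and convergence rates}\label{main}

Adding a constant to $f$ changes neither the algorithm nor the statements. In all proofs we therefore assume that $\min(f+g)=0$, and we write
\[
F=f+g\ge0,\qquad m=\tfrac12\|x^*\|^2,\qquad\text{so that}\quad F_k(x^*)=m\e_k.
\]
Fix $k_0\ge2$ with $s(L+\e_{k_0})\le1$. The proximal-gradient inequality (Lemma \ref{pg}), applied with the smooth function $g+\frac{\e_k}2\|\cdot\|^2$, reads
\begin{equation}\label{step}
F_k(x_{k+1})+\frac1{2s}\|x_{k+1}-w\|^2\le F_k(w)+\frac1{2s}\|y_k-w\|^2\qquad(w\in\Hs,\ k\ge k_0).
\end{equation}

\begin{theorem}\label{strong}
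Let $(x_k)$ and $(y_k)$ be generated by \eqref{alg}, and suppose that
\[
t_k^2\e_k\to+\infty\qquad\text{and}\qquad\rho_k:=\frac{t_k(\e_k-\e_{k+1})}{\e_k}\to0.
\]
Then $x_k\to x^*$ and $y_k\to x^*$ strongly. Moreover, as $k\to+\infty$,
\begin{gather*}
(f+g)(x_k)-\min(f+g)=o(\e_k),\qquad F_k(x_k)-F_k(\ox_k)=o(\e_k),\\
\|x_k-x_{k-1}\|=o(\sqrt{\e_k}),\qquad\|x_k-y_k\|=o(\sqrt{\e_k}),
\end{gather*}
and one can choose $u_k\in\partial f(x_k)+\nabla g(x_k)$, $k\ge2$, with $\|u_k\|=o(\sqrt{\e_k})$.
\end{theorem}

\begin{proof}
\textbf{I. The Lyapunov inequality.} For $k\ge2$ set
\[
\eta_k=x_k+(t_{k-1}-1)(x_k-x_{k-1}),\qquad E_k=F_k(x_k)+\frac{\|\eta_k-x^*\|^2}{2st_{k-1}^2}.
\]
The energy $E_k$ is non-negative, and it is finite because $x_k$ is a value of $\prox_{sf}$. The definition of $\eta_{k+1}$ and formula \eqref{y} give
\begin{equation}\label{affine}
x_{k+1}=\Big(1-\frac1{t_k}\Big)x_k+\frac{\eta_{k+1}}{t_k},\qquad
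y_k=\Big(1-\frac1{t_k}\Big)x_k+\frac{(1-\alpha_k)\eta_k}{t_k}.
\end{equation}
For $k\ge k_0$ take $w=(1-\frac1{t_k})x_k+\frac{x^*}{t_k}$ in \eqref{step}. Using $F_{k+1}\le F_k$, and then the convexity of $F_k$ and of $\|\cdot-x^*\|^2$, we obtain
\begin{align*}
E_{k+1}&\le F_k(w)+\frac{\|(1-\alpha_k)\eta_k-x^*\|^2}{2st_k^2}\\
&\le\Big(1-\frac1{t_k}\Big)F_k(x_k)+\frac{m\e_k}{t_k}+\frac{(1-\alpha_k)\|\eta_k-x^*\|^2+\alpha_k\|x^*\|^2}{2st_k^2}.
\end{align*}
By the identity in \eqref{alpha}, this is
\begin{equation}\label{energy}
E_{k+1}\le\Big(1-\frac1{t_k}\Big)E_k+\frac m{t_k}\Big(\e_k+\frac{\alpha_k}{st_k}\Big)\qquad(k\ge k_0).
\end{equation}

\textbf{II. The size of $E_k$.} Fix $\lambda>m$. We have $\alpha_k/t_k<t_k^{-2}=o(\e_k)$ and $\e_{k+1}=(1-\rho_k/t_k)\e_k$, so \eqref{energy} gives
\begin{equation}\label{shift}
E_{k+1}-\lambda\e_{k+1}\le\Big(1-\frac1{t_k}\Big)(E_k-\lambda\e_k)+\frac{\e_k}{t_k}\big[m-\lambda(1-\rho_k)+o(1)\big].
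\end{equation}
Since $\rho_k\to0$, there is $N\ge k_0$ such that for all $k\ge N$ the square bracket is negative and
\[
1-\frac1{t_k}\le1-\frac{2\rho_k}{t_k}\le\Big(\frac{\e_{k+1}}{\e_k}\Big)^2.
\]
By induction, $E_k-\lambda\e_k\le C\e_k^2$ for all $k\ge N$, where $C=E_N/\e_N^2\ge0$. Dividing by $\e_k$ and letting first $k\to+\infty$ and then $\lambda\downarrow m$, we arrive at
\begin{equation}\label{key}
\limsup_{k\to+\infty}\frac{E_k}{\e_k}
=\limsup_{k\to+\infty}\left(\frac12\|x_k\|^2+\frac{F(x_k)}{\e_k}+\frac{\|\eta_k-x^*\|^2}{2st_{k-1}^2\e_k}\right)\le\frac12\|x^*\|^2.
\end{equation}

\textbf{III. Convergence and rates.} By \eqref{key}, $\limsup F_k(x_k)/\e_k\le m$. Also $F_k(\ox_k)\le F_k(x^*)=m\e_k$. Lemma \ref{tikh} therefore gives $x_k\to x^*$ and $\ox_k\to x^*$. Hence the first of the three non-negative terms in \eqref{key} tends to $\frac12\|x^*\|^2$, and the other two must tend to $0$:
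\[
F(x_k)=o(\e_k),\qquad\frac{\|\eta_k-x^*\|}{t_{k-1}}=o(\sqrt{\e_k}).
\]
It follows that
\[
0\le F_k(x_k)-F_k(\ox_k)\le F(x_k)+\frac{\e_k}2\big(\|x_k\|^2-\|\ox_k\|^2\big)=o(\e_k).
\]
Next, $\e_{k+1}/\e_k=1-\rho_k/t_k\to1$, so $1/t_{k-1}=o(\sqrt{\e_{k-1}})=o(\sqrt{\e_k})$. From $t_{k-1}(x_k-x_{k-1})=\eta_k-x_{k-1}$, and from \eqref{alpha} and \eqref{y}, we get
\begin{align*}
\|x_k-x_{k-1}\|&\le\frac{\|\eta_k-x^*\|+\|x_{k-1}-x^*\|}{t_{k-1}}=o(\sqrt{\e_k}),\\
\|y_k-x_k\|&\le\|x_k-x_{k-1}\|+\frac{\|x_k\|}{t_k^2}=o(\sqrt{\e_k}).
\end{align*}
In particular $y_k\to x^*$ and $\|y_k-x_{k+1}\|=o(\sqrt{\e_k})$. Finally, the second line of \eqref{alg} means that
\[
u_{k+1}:=\frac{y_k-x_{k+1}}s+\nabla g(x_{k+1})-\nabla g(y_k)-\e_ky_k\in\partial f(x_{k+1})+\nabla g(x_{k+1}),
\]
and $\|u_{k+1}\|\le(\frac1s+L)\|y_k-x_{k+1}\|+\e_k\|y_k\|=o(\sqrt{\e_k})=o(\sqrt{\e_{k+1}})$.
\end{proof}

\begin{remark}
Theorem \ref{strong} contains every conclusion of \cite[Theorem 4]{L}, where the rate of the values is $\mathcal{O}(\e_k)$. That theorem assumes in addition that $\liminf(t_{k-1}^2-t_k^2+t_k)/t_k>0$ and that $(t_k^2\e_k)$ is increasing from some index on. Both assumptions serve the Stolz--Ces\`aro argument, and neither was used above.

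The points $\eta_k$ and, in an equivalent form, the identities \eqref{affine} come from \cite{L}. The test point $w$ is the usual one for FISTA, see \cite{CD}. Step II proves directly a variant of a well-known fact on scalar recursions, see \cite{X}. Our energy is that of \cite{L} divided by $2st_{k-1}^2$, with $F_k(\ox_k)$ replaced by the constant $\min(f+g)$. After this change the points $\ox_k$ play no part in the convergence of $(x_k)$. They occur in Step III only because one of the conclusions mentions them.
\end{remark}

The rest of this section is not needed for Theorem \ref{strong}. We first note that \eqref{energy} also yields the other general result of that paper, \cite[Theorem 6]{L}. In each of its two cases, one of the three assumptions made there is enough.

\begin{theorem}\label{fast}
Let $(x_k)$ be generated by \eqref{alg}. Suppose that either {\rm(a)} $t_k\e_k=\mathcal{O}(\alpha_k)$ or {\rm(b)} $\sum_kt_k\e_k<+\infty$. Then $(f+g)(x_k)-\min(f+g)$ and $F_k(x_k)-F_k(\ox_k)$ are both $\mathcal{O}(t_{k-1}^{-2})$.
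\end{theorem}

\begin{proof}
Both quantities lie in $[0,E_k]$, so it suffices to bound $G_k=t_{k-1}^2E_k$. Multiplying \eqref{energy} by $t_k^2$ gives
\[
G_{k+1}\le(1-\alpha_k)G_k+\alpha_k\frac ms+mt_k\e_k\qquad(k\ge k_0).
\]
In case (a) we have $t_k\e_k\le M\alpha_k$ for some $M$, hence $G_{k+1}\le\max\{G_k,\frac ms+mM\}$. In case (b) the sequence $\max\{G_k,\frac ms\}$ grows at step $k$ by at most $mt_k\e_k$, which is summable. In both cases $(G_k)$ is bounded.
\end{proof}

If one does allow a second round, as in \cite{LHX,S}, the assumption on $\rho_k$ can be relaxed.

\begin{theorem}\label{relaxed}
The conclusions of Theorem \ref{strong} hold whenever $t_k^2\e_k\to+\infty$ and $\limsup\rho_k<1$.
\end{theorem}

\begin{proof}
Since $t_k\to+\infty$, we still have $\e_{k+1}/\e_k\to1$, so only \eqref{key} needs a new proof. Choose $r>1$ with $r\rho_k\le1$ for large $k$. For such $k$, Bernoulli's inequality gives $1-1/t_k\le(\e_{k+1}/\e_k)^r$. If $\lambda$ is large, the bracket in \eqref{shift} is eventually negative, and the induction of Step II, with $\e_k^r$ in place of $\e_k^2$, yields $E_k=\mathcal{O}(\e_k)$. Thus $(x_k)$ is bounded and $F(x_k)\to0$. Its weak cluster points therefore minimize $F$, and so $\liminf\frac12\|x_k\|^2\ge m$.

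When we used $F_{k+1}\le F_k$ in Step I, we discarded the amount
\[
\frac{\e_k-\e_{k+1}}2\|x_{k+1}\|^2\ge\frac{\e_k}{t_k}\big(m\rho_k-o(1)\big).
\]
Keeping it turns the bracket in \eqref{shift} into $(m-\lambda)(1-\rho_k)+o(1)$. This is eventually negative for every $\lambda>m$, and the same induction proves \eqref{key}.
\end{proof}

\section{Power type choices of $t_k$ and $\e_k$}\label{part}

\begin{proof}[Proof of Theorem \ref{model}]
The sequence $t_k=(ak+1)^q$ increases from $t_0=1$, so \eqref{T} amounts to $\alpha_k>0$. If $(a,q)=(\frac12,1)$, then $\alpha_k=(k+1)^{-2}$. Otherwise $\kappa:=1-2qa(a+1)^{q-1}$ is positive, and the mean value theorem gives
\[
t_k^2-t_{k-1}^2\le2qa(ak+1)^{2q-1}\le(1-\kappa)t_k\qquad(k\ge1).
\]
Hence $\alpha_k\ge\kappa t_k/t_{k-1}^2\ge\kappa/t_k$, and \eqref{T} holds in all cases.

(i) For $p<2q$ we have $t_k^2\e_k\to+\infty$, and $\rho_k\sim pa^qk^{q-1}$. If $q<1$, Theorem \ref{strong} applies. If $q=1$, then $\rho_k\to pa<1$ and Theorem \ref{relaxed} applies.

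(ii) For $p\ge2q$ we have $t_k\e_k=\mathcal{O}(1/t_k)$, so Theorem \ref{fast}(a) applies when $(a,q)\ne(\frac12,1)$. In the remaining case $t_k\e_k=\mathcal{O}(k^{1-p})$ with $p>2$, and Theorem \ref{fast}(b) applies.
\end{proof}

\section{Conclusions and perspectives}\label{concl}

All the convergence theorems of \cite{L} follow from the single inequality \eqref{energy}. Strong convergence comes from the exact value of the constant in \eqref{key}. When $t_k^2\e_k$ stays bounded, the term $\alpha_k/(st_k)$ in \eqref{energy} need not be negligible beside $\e_k$, and our argument loses that constant. In view of \cite{LHX,S}, it is natural to ask for an equally short proof of strong convergence for \eqref{alg} at the critical exponent $p=2q$.

\appendix

\section{The proximal-gradient inequality}

The following is a form of \cite[Lemma 2.3]{BT}.

\begin{lemma}\label{pg}
Let $h:\Hs\to\R$ be convex with a $\frac1s$-Lipschitz gradient, let $y\in\Hs$, and put $x=\prox_{sf}(y-s\nabla h(y))$. Then, for every $w\in\Hs$,
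\[
(f+h)(x)+\frac1{2s}\|x-w\|^2\le(f+h)(w)+\frac1{2s}\|y-w\|^2.
\]
\end{lemma}

\begin{proof}
The Lipschitz continuity of $\nabla h$, the convexity of $h$ and the inclusion $\frac1s(y-x)-\nabla h(y)\in\partial f(x)$ give, in turn,
\begin{align*}
h(x)&\le h(y)+\langle\nabla h(y),x-y\rangle+\tfrac1{2s}\|y-x\|^2,\\
h(y)&\le h(w)+\langle\nabla h(y),y-w\rangle,\\
f(x)&\le f(w)+\langle\tfrac1s(y-x)-\nabla h(y),x-w\rangle.
\end{align*}
Add these and use $\|y-x\|^2+2\langle y-x,x-w\rangle=\|y-w\|^2-\|x-w\|^2$.
\end{proof}

\section{On Tikhonov selection}

The classical proof that $\ox_k\to x^*$ (see \cite{A}) works equally well for approximate minimizers of $F_k$. We keep the normalization $\min F=0$.

\begin{lemma}\label{tikh}
If a sequence $(z_k)$ in $\Hs$ satisfies $\limsup F_k(z_k)/\e_k\le\frac12\|x^*\|^2$, then $z_k\to x^*$ strongly.
\end{lemma}

\begin{proof}
Since $F\ge0$ and $\e_k\to0$, the assumption gives $\limsup\|z_k\|\le\|x^*\|$ and $F(z_k)\to0$. Both $F$ and the norm are weakly lower semicontinuous. So the limit of any weakly convergent subsequence of $(z_k)$ is a minimizer of $F$ of norm at most $\|x^*\|$, and therefore equals $x^*$. Being bounded, $(z_k)$ converges weakly to $x^*$, and
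\[
\limsup_{k\to+\infty}\|z_k-x^*\|^2=\limsup_{k\to+\infty}\|z_k\|^2-\|x^*\|^2\le0.\qedhere
\]
\end{proof}

\end{document}
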